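# A Short Proof of the Topological Criterion for Strong-Robustness, in Corrected Form

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wang, Gao and Qi (2016) asserts that an almost everywhere continuous classifier $f_1$ is strong-robust exactly when its topology is "finer" than that of its oracle $f_2$. As printed, this equivalence is false, so it has no proof at full strength. A classifier can agree with its oracle everywhere while the two topologies are incomparable. We show that the criterion, oriented as in the source's working formula, instead characterizes the feature maps on which *every* admissible decision function is robust. With the source's formulas, sufficiency is one inclusion of events and keeps its probability-one conclusion. Necessity is a test on two points. A second short argument gives a topological version for a fixed data distribution. For analytic features and a linear oracle feature map, we also recover the equivalence for an individual nonconstant classifier with a generic linear last layer.

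## 1 Introduction

An adversarial example changes a classifier's prediction although an oracle, such as a human annotator, regards it as essentially the same input (Szegedy et al., 2013). Wang, Gao and Qi (2016), hereafter WGQ, split both the classifier and the oracle into a feature map and a decision function, which we call a *head*. Each feature map induces a pseudometric on the inputs. We prefix WGQ's statement numbers with W. Their main result, Theorem W4.4, claims that for $f_1$ continuous almost everywhere (a.e.),

$$f_1\text{ is strong-robust}\iff (X,d_1')\text{ is finer than }(X,d_2'). \tag{1.1}$$

The left side depends on the head and the right side does not. This raises three questions:

- Which parts of Eq. (1.1) are true?
- What does its right side characterize, and how briefly can that be proved?
- When does the equivalence hold for an individual classifier?

The answers are organized as follows:

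- Section 2 separates the inequivalent definitions used in WGQ, and Section 3 credits earlier work.
- Section 4 refutes the printed statement and gives two corrected equivalences. Theorem 4.2 is the direct replacement for Theorem W4.4.
- Section 5 gives conditions under which the equivalence holds for one classifier.

Section 7 contains all proofs. They use no result of WGQ.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $f_i=c_i\circ g_i$ | Classifier ($i=1$) or oracle ($i=2$), with feature map $g_i:X\to X_i$ and head $c_i:X_i\to Y$ |
| $d_i'$, $\tau_i$ | The pseudometric $d_i'(x,x')=d_i(g_i(x),g_i(x'))$ and its topology on $X$ |
| $\rho(x,x')$ | $d_2'(x,x')$ if $f_2(x)=f_2(x')$, and $\infty$ otherwise |
| $E$ | Pairs with $f_1(x)\ne f_1(x')$ |
| $C$ | Pairs with $d_1'(x,x')<\delta_1$ |
| $N$ | Pairs with $\rho(x,x')<\delta_2$ |
| $\mu$, $\mathbb P$ | A probability law of seeds $x$, and a probability law of pairs $(x,x')$ |

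## 2 Define Strong-Robustness

The input space $X$ is a measurable space. The label set $Y$ is finite and contains $0$ and $1$. The feature spaces $(X_i,d_i)$ are separable metric spaces, and all $g_i,c_i$ are measurable. Balls are open and have positive radius.

The adversarial pairs of Definition W2.2 are exactly $E\cap N$. Because $\rho$ includes the oracle's label, a discontinuous oracle will need no separate treatment.

### 2.1 Formulation with Pairs

WGQ do not specify a general law for $(x,x')$, so we allow any $\mathbb P$ with $\mathbb P(N)>0$.

**Definition 2.1.** *The classifier $f_1$ is **pair-continuous** if $\mathbb P(E\cap C)=0$. It is **$\{\delta_2,\eta\}$-strong-robust** if $\mathbb P(E\mid N)<\eta$.*

The first condition is Eq. (W8.1), the form of a.e. continuity used in WGQ's proofs. The second is Definition W4.1.

### 2.2 Formulation with Seeds

Alternatively, draw only the seed and let the attacker choose $x'$. The seeds vulnerable at radius $\delta$ form the set

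$$V_\delta=\{x:\ \rho(x,x')<\delta\text{ and }f_1(x')\ne f_1(x)\text{ for some }x'\}.$$

This set is measurable. Indeed, it is the union over $y,z\in Y$ of $\{f_1\ne y,\ f_2=z\}\cap g_2^{-1}(O_{y,z})$, where $O_{y,z}$ is the open $\delta$-neighborhood of $g_2(\{f_1=y,\ f_2=z\})$.

**Definition 2.2.** *The function $f_i$ is **continuous a.e.** if, for $\mu$-a.e. $x$, it is constant on some $d_i'$-ball about $x$. The classifier $f_1$ is **seed-robust** if for every $\eta>0$ there is $\delta_2>0$ with $\mu(V_{\delta_2})<\eta$.*

The first condition is Definition W8.1. The second is our worst-case reading of Definition W4.1.

### 2.3 Two Meanings of "Finer"

Definition W10.3 gives "finer" its usual meaning, $\tau_2\subseteq\tau_1$. The working formula, Eq. (W4.6), is instead

$$d_2'(x,x')<\delta_2\ \Longrightarrow\ d_1'(x,x')<\delta_1\qquad\text{for all }x,x'. \tag{2.1}$$

Its topological counterpart is the opposite inclusion, $\tau_1\subseteq\tau_2$. WGQ's applications follow the direction of Eq. (2.1).

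## 3 Background: Related Work

The framework and the criterion belong to WGQ. So does the idea of deriving sufficiency from Eq. (2.1), which appears in their Eq. (W10.4). Their Section 5.3 observes that constant classifiers are robust, which already conflicts with necessity. Our second counterexample is a discrete variant of their Figure 2. We know of no earlier correction or alternative proof of Theorem W4.4.

The quantity $\mu(V_\delta)$ is a prediction-change risk (Diochnos et al., 2018), with the oracle's label held fixed as in Suggala et al. (2018). Huang (2026) studies how such vulnerable mass grows with the radius. Kamberov (2024) and Pichler & Tagliaferri (2026) relate robustness to continuity or local constancy of labels. Izza & Marques-Silva (2023) show that nontrivial classifiers on real-valued features are not globally robust at any radius. Nern et al. (2022) give a sufficient condition for a linear head to inherit robustness from its features.

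Two devices used below are classical. One is testing a map's continuity by composing it with a family of functions (Kelley, 1975). The other is choosing balls whose boundary spheres have measure zero (Billingsley, 1999).

## 4 Characterize Strong-Robustness

### 4.1 The Printed Equivalence Is False

**Proposition 4.1.**

*(a) Necessity fails under either meaning of "finer". There is a nonconstant classifier with a linear head that is continuous and robust in both formulations, although $\tau_1,\tau_2$ are incomparable and Eq. (2.1) fails for all $\delta_1,\delta_2>0$.*

*(b) Sufficiency fails under the usual meaning. There is a classifier, continuous in both formulations, with $\tau_2\subseteq\tau_1$, such that $V_{\delta_2}=X$ and $\mathbb P(E\mid N)=1/2$ for all $\delta_2>0$.*

*(c) The two formulations cannot be mixed. There is a classifier, continuous a.e., with $d_1'=d_2'$, such that $\mathbb P(E\mid N)>1/10$ for $\mathbb P=\mu\otimes\mu$ and all $\delta_2>0$.*

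*Proof.* See Section 7.4. □

### 4.2 The Working Formula Is Sufficient and Necessary for All Heads to Be Robust

**Theorem 4.2.** *Fix $g_1$, the oracle, radii $\delta_1,\delta_2>0$ and $\eta\in(0,1)$. The following are equivalent.*

1. *Eq. (2.1) holds for all pairs with the same oracle label, that is, $N\subseteq C$.*
2. *For every $\mathbb P$, every pair-continuous classifier $c_1\circ g_1$ satisfies $\mathbb P(E\mid N)=0$.*
3. *For every $\mathbb P$, every pair-continuous classifier $c_1\circ g_1$ is $\{\delta_2,\eta\}$-strong-robust.*

*If $\eta\le1/2$, the equivalence also holds when $\mathbb P$ ranges only over laws $\mu\otimes\mu$.*

*Proof.* See Section 7.1. □

Eq. (2.1) implies condition 1. Thus $1\Rightarrow2$ contains the whole sufficiency half of Theorem W4.4, read through WGQ's formulas, with no assumption on the oracle. The correction is in the converse, which must quantify over heads and laws.

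Without any continuity assumption, $N\subseteq C$ gives $\mathbb P(E\mid N)=\mathbb P(E\mid N\cap C)$, which proves Theorem W4.5 in the same reading. Theorems W4.2 and W4.3 follow too, when topological equivalence is read as Eq. (W4.4), the two-sided form of Eq. (2.1).

### 4.3 A Topological Version Holds for Each Data Distribution

Pair-continuity is restrictive. A threshold at $0$ on $[-1,1]$ violates it at every radius for independent uniform pairs. The next theorem needs only Definition W8.1, and it keeps the data distribution fixed.

**Theorem 4.3.** *Fix $g_1$, the oracle and $\mu$. The following are equivalent.*

1. *For $\mu$-a.e. $x$, every $d_1'$-ball about $x$ contains a $\rho$-ball about $x$.*
2. *Every classifier $c_1\circ g_1$ that is continuous a.e. is seed-robust.*

*If $f_2$ is continuous a.e., then $\rho$ may be replaced by $d_2'$ in condition 1.*

*Proof.* See Section 7.2. □

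**Corollary 4.4.** *Fix $g_1$ and $g_2$. Then $\tau_1\subseteq\tau_2$ if and only if, for every $\mu$ and every oracle head $c_2$, every classifier $c_1\circ g_1$ that is continuous a.e. is seed-robust.*

*Proof.* See Section 7.3. □

## 5 Towards Understanding a Single Classifier

### 5.1 The Original Argument Needs an Extra Hypothesis

The necessity argument in WGQ's Section 10.3.1 infers different predictions from $d_1'(x,x')>\delta_1$. Continuity does not give this, since distant points may share a label.

Suppose we assume it, in the form $\mathbb P(C^c\setminus E)=0$. Together with pair-continuity, this says that $E=C^c$ up to a null set. Hence this particular classifier is $\{\delta_2,\eta\}$-strong-robust if and only if $\mathbb P(C\mid N)>1-\eta$. That is the high-probability form of Eq. (2.1).

### 5.2 Unnecessary Analytic Features Defeat a Generic Head

In the following setting, Eq. (1.1), oriented as $\tau_1\subseteq\tau_2$, holds classifier by classifier. It covers feature maps built from affine layers and tanh, sigmoid or softplus activations, with an oracle that uses a subset of the input coordinates.

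**Theorem 5.1.** *Let $X=\mathbb R^p$, and let $\mu$ give positive mass to every nonempty open set. Let $g_1:X\to\mathbb R^{n_1}$ be real analytic, let $g_2:X\to\mathbb R^{n_2}$ be linear, and let $d_1,d_2$ come from norms. For every $w$ outside a proper linear subspace of $\mathbb R^{n_1}$, the following holds for all but countably many $b\in\mathbb R$. The classifier*

$$f_1(x)=\mathbf 1[w\cdot g_1(x)>b]$$

*is continuous a.e., and, unless it is constant, it is seed-robust if and only if $\tau_1\subseteq\tau_2$.*

*Proof.* See Section 7.5. □

This does not extend to ReLU features. On $\mathbb R^2$ with the standard Gaussian law, take $g_2(u,v)=u$ and $g_1(u,v)=u+\max(0,\min(u-1,v))$. Then $\tau_1\not\subseteq\tau_2$, because $g_1(2,0)\ne g_1(2,1)$. Yet every head with $w>0$ and $b<w$ gives the seed-robust classifier $\mathbf 1[u>b/w]$.

## 6 Conclusion

Comparing two feature geometries cannot in general decide whether one classifier is robust, and Theorem W4.4 fails as printed. Its sufficiency half is true when read through WGQ's formulas. The comparison becomes an exact criterion when robustness is required of all admissible heads. At fixed radii, the proof needs no bases, closures or nested balls, and no case distinction on the oracle.

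## 7 Appendix: Proofs for Theorems and Corollaries

### 7.1 Proof of Theorem 4.2

$1\Rightarrow2$. We have $\mathbb P(E\cap N)\le\mathbb P(E\cap C)=0$.

$2\Rightarrow3$. This holds because $\eta>0$.

$3\Rightarrow1$. Suppose $(a,b)\in N\setminus C$, so that $g_1(a)\ne g_1(b)$. Let $c_1$ be the indicator of $\{g_1(a)\}$ and let $\mathbb P$ be the point mass at $(a,b)$. Then $\mathbb P(E\cap C)=0$ and $\mathbb P(E\mid N)=1$, contradicting 3.

For the last assertion, draw $x,x'$ independently and uniformly from $\{a,b\}$ instead. All four pairs lie in $N$, and the two in $E$ lie outside $C$. So $\mathbb P(E\cap C)=0$ and $\mathbb P(E\mid N)=1/2$. □

### 7.2 Proof of Theorem 4.3

As $k\to\infty$, the sets $V_{1/k}$ decrease to the set of $x$ such that $f_1$ is constant on no $\rho$-ball about $x$. By continuity of measure,

$$f_1\text{ is seed-robust}\iff\text{for a.e. }x,\ f_1\text{ is constant on some }\rho\text{-ball about }x. \tag{7.1}$$

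$1\Rightarrow2$. For a.e. $x$, the classifier is constant on a $d_1'$-ball about $x$, and that ball contains a $\rho$-ball about $x$. Apply Eq. (7.1).

$2\Rightarrow1$. For each $z$ in a countable dense subset of $X_1$ and each integer $k\ge1$, choose $r\in(1/k,2/k)$ with

$$\mu\{x:d_1(g_1(x),z)=r\}=0.$$

This is possible because a real random variable has at most countably many atoms. The classifier $f_{z,k}(x)=\mathbf 1[d_1(g_1(x),z)<r]$ is then continuous a.e. By 2 and Eq. (7.1), for $x$ outside a single null set, each of these countably many classifiers is constant on some $\rho$-ball about $x$.

Fix such an $x$ and any $\epsilon>0$. Take $k>4/\epsilon$ and $z$ within $1/k$ of $g_1(x)$. Then $f_{z,k}$ equals $1$ at $x$, and hence on a $\rho$-ball about $x$. Every $x'$ in that ball satisfies $d_1'(x,x')<2r<\epsilon$. This proves 1.

Finally, if $f_2$ is constant on a $d_2'$-ball about $x$, then all sufficiently small $\rho$-balls and $d_2'$-balls about $x$ coincide. □

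### 7.3 Proof of Corollary 4.4

The inclusion $\tau_1\subseteq\tau_2$ says that, for every $x$, every $d_1'$-ball about $x$ contains a $d_2'$-ball about $x$. Since $\rho\ge d_2'$, it implies condition 1 of Theorem 4.3. For the converse, take $c_2$ constant, so that $\rho=d_2'$, and apply Theorem 4.3 to the point mass at each $x$. □

### 7.4 Proof of Proposition 4.1

All feature metrics in these examples are Euclidean.

**(a)** On $X=\{-1,1\}\times\mathbb R^2$, define

$$g_1(s,u,v)=(s,se^u),\qquad g_2(s,u,v)=(s,v),$$

with heads $c_1(z)=\mathbf 1[z_1+z_2>0]$ and $c_2(z)=\mathbf 1[z_1>0]$. Then $f_1=f_2=\mathbf 1[s>0]$, so $E\cap N$ and every $V_\delta$ are empty. Points with different labels have $d_1'\ge2$. Thus both continuity conditions hold for all laws, with any $\delta_1\le2$.

Varying only $u$ keeps $d_2'=0$ and makes $d_1'$ arbitrarily large. So Eq. (2.1) fails at all radii, and $\tau_1\not\subseteq\tau_2$. Varying only $v$ keeps $d_1'=0$ and makes $d_2'$ positive, so $\tau_2\not\subseteq\tau_1$.

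**(b)** Let $\mu$ be uniform on $X=\{-1,1\}^2\times[0,1]$, and let $\mathbb P=\mu\otimes\mu$. Define

$$g_1(s,t,v)=(s,t,v),\quad g_2(s,t,v)=(s,v),\quad f_1=\mathbf 1[t>0],\quad f_2=\mathbf 1[s>0].$$

Both continuity conditions hold as in (a), and $d_2'\le d_1'$ gives $\tau_2\subseteq\tau_1$. Flipping $t$ changes $f_1$ at $\rho$-distance zero, so $V_{\delta_2}=X$. The event $N$ is independent of $(t,t')$, so $\mathbb P(E\mid N)=1/2$.

**(c)** Let $\mu$ be uniform on $[-1,1]$. Take $g_1(x)=g_2(x)=x^3$, $f_1=\mathbf 1[x>0]$ and $f_2$ constant. Then $f_1$ is continuous a.e. If $\delta_2>2$, then $\mathbb P(E\mid N)=1/2$.

Let $\delta_2\le2$ and $r=(\delta_2/2)^{1/3}$. Since $(-r,r)^2\subseteq N$, the area of $E\cap N$ is at least $2r^2=2^{1/3}\delta_2^{2/3}$. By scaling, the area of $N$ is at most $A\delta_2^{2/3}$, where $A$ is the area of $\{(x,y)\in\mathbb R^2:|x^3-y^3|<1\}$.

In that set, $|x|\le1$ forces $|y|<2^{1/3}$. Also, $|x|>1$ forces $|x-y|<4/(3x^2)$, because $x^2+xy+y^2\ge3x^2/4$. Hence $A\le4\cdot2^{1/3}+16/3<11$, and $\mathbb P(E\mid N)>2^{1/3}/11>1/10$. □

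### 7.5 Proof of Theorem 5.1

Write $h=w\cdot g_1$. Discard the countably many $b$ with $\mu\{h=b\}>0$, and discard $b=\inf h$. For all other $b$, the classifier is continuous a.e. If $\tau_1\subseteq\tau_2$, it is seed-robust by Corollary 4.4.

Suppose $\tau_1\not\subseteq\tau_2$. If $g_1$ were constant on the cosets of $\ker g_2$, then $g_1=g_1\circ S\circ g_2$ for a linear right inverse $S$ of $g_2$ on its image. This would make $g_1$ continuous for $d_2'$, and so give $\tau_1\subseteq\tau_2$. Therefore $\partial_vg_1(x_0)\ne0$ for some $x_0\in X$ and $v\in\ker g_2$. Exclude the subspace of $w$ orthogonal to $\partial_vg_1(x_0)$.

Let $L$ be the union of the countably many lines joining $x_0$ to points of $\mathbb Q^p\setminus\{x_0\}$. On each line, $\partial_vh$ is analytic and nonzero at $x_0$, so it has at most countably many zeros. Discard also those $b$ that are values of $h$ at these zeros.

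For a remaining $b$ with $f_1$ nonconstant, we have $\inf h<b<\sup h$. Since $L$ is connected and dense, some $z\in L$ has $h(z)=b$, and then $\partial_vh(z)\ne0$. So $h(z-tv)<b<h(z+tv)$ for some real $t$. The open set

$$U=\{x:h(x)<b<h(x+2tv)\}$$

therefore contains $z-tv$. Since $v\in\ker g_2$, we have $\rho(x,x+2tv)=0$ for all $x$. Thus $\mu(V_\delta)\ge\mu(U)>0$ for every $\delta>0$, and $f_1$ is not seed-robust. □
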